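\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Credit Bounds for the Credit-Based Shaper with Independent Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time-Sensitive Networking, the latency guarantees of the Credit-Based Shaper rest on upper bounds on its credit counters. Every queue has its own gate, but the known bounds assume that the gates of the shaped classes open and close together. We ask what can be guaranteed when these gates are independent. Under strict priority, credits can then grow without limit, whatever the idle slopes. We give another selection rule and prove closed-form credit bounds for it, for any number of classes and every gate schedule in which no gate opens in the middle of a packet. Suitably tuned, it matches the guarantees of any deterministic rule that does not look ahead in the gate schedule within a factor of two, for all classes at once. Among such rules that also ignore the lengths of waiting packets, it is Pareto optimal when the idle slopes add up to the line rate, and for two classes we find the exact optimum at every load. The upper bounds extend to gates that open during a packet, given a minimum window length and a margin on the load.
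\end{abstract}

\section{Introduction}
\label{sec:intro}

The Time-Sensitive Networking (TSN) standards \cite{ieee} allow Ethernet to carry flows with hard latency requirements. Two of their mechanisms are often combined at an output port. The Credit-Based Shaper (CBS) reserves a rate for each Audio-Video Bridging (AVB) class by means of a credit counter, and a Gate-Control List (GCL) opens and closes a gate in front of each queue. In network calculus \cite{nc}, the latency of an AVB class is computed from an upper bound on its credit. Such bounds were given for two classes by J.~De Azua and M.~Boyer (``J-bounds'', \cite{azua}) and for any number of classes by H.~Daigmorte et al.\ (``H-bounds'', \cite{daigmorte}). E.~Mohammadpour, E.~Stai and J.-Y.~Le Boudec improved on both (``E-bounds'', \cite{msl}). Zhao et al.\ \cite{zhao} covered credits that keep growing during guard bands, and Cao et al.\ \cite{cao} bounded the interference of several classes in a port without gates.

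The model of \cite{msl} has one gate per queue and freezes each credit according to its own gate. The proof of the E-bounds, however, freezes all credits over the same periods. This corresponds to \emph{exclusive gating}, which is assumed explicitly in \cite{zhao}. Overlapping windows have been analyzed for queues without CBS \cite{qbv}, but we know of no credit bound for AVB classes whose gates are operated independently.

In this paper, we ask which credit bounds can be guaranteed regardless of the GCL. We keep the credit rules and vary only the \emph{arbiter}, i.e., the rule that chooses among the AVB classes that are allowed to transmit. Arbiters are deterministic and do not look ahead in the GCL. We obtain the following results for gates that do not open in the middle of a packet.
\begin{itemize}
\item Strict priority does not keep the credits bounded, for any choice of idle slopes. We characterize the families of gate states for which it does (Proposition~\ref{prop:sp}).
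\item An arbiter that keeps one balance per pair of classes has closed-form credit bounds, for any number of classes and up to full reservation of the line (Theorem~\ref{thm:upper}).
\item With a suitable choice of its parameters, these bounds are less than twice those of any other arbiter, for all classes simultaneously. Moreover, if all credits are to stay bounded, the bound of \emph{every} class must allow for one packet of \emph{every} other class (Theorem~\ref{thm:lower}). Under exclusive gating, the top class waits for only one packet.
\item Among arbiters that do not inspect the lengths of waiting packets, our bounds are Pareto optimal at full reservation (Proposition~\ref{prop:pareto}). For two classes and any load, these arbiters have a single best pair of bounds (Proposition~\ref{prop:two}). If class 2 has packets at least as long as those of best effort, its best bound is exactly the J-bound.
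\end{itemize}
Proposition~\ref{prop:window} extends the upper bounds to gates that open during a packet, given a minimum window length and a margin on the load. Section~\ref{sec:eval} gives numerical values.

The closest problem outside TSN is the carpool problem of Fagin and Williams \cite{fagin}, in which a varying subset of $n$ people must choose a driver every day. The optimal deterministic imbalance is $(n-1)/2$ \cite{copper}; see \cite{bansal} for recent work. The idea of keeping pairwise accounts comes from that literature, notably the local greedy algorithm of Ajtai et al.\ \cite{ajtai}, and from the matrix arbiters used in routers \cite{dally}. Our setting differs in that each class earns at its own fixed rate, packet lengths vary, negative credits recover without anyone being served, and each class needs its own bound.

\section{System Model \& Existing Credit Bounds}
\label{sec:sm}

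We consider a port of line rate $c$ that carries Control-Data Traffic (CDT), $p\ge 2$ AVB classes and Best Effort (BE) traffic. AVB class $i$ has idle slope $I_i>0$ and send slope $S_i=I_i-c$, and $\sum_i I_i\le c$. Its packets have arbitrary lengths in $(0,L_i]$, and BE packets have lengths in $(0,L_{BE}]$. We write
\[
\Lambda_i=\sum_{j\ne i}L_j,\qquad L_{\max}=\max(L_{BE},L_1,\dots,L_p).
\]

Each queue has a gate, which is open on half-open intervals called \emph{windows}. A packet may start whenever its gate is open, and is then completed. A guard band counts as a period in which the gate is closed; this is the frozen-credit behavior used in \cite{msl}. CDT and preemption overhead freeze all credits, and a preempted packet resumes before any other AVB or BE packet starts. We therefore cut CDT and its overhead out of the time axis.

Let $V_i(t)$ be the credit of class $i$. At time $0$ the line is free and all credits are zero. An AVB class is \emph{eligible} if its gate is open, it has backlog and its credit is nonnegative. The port obeys the following rules.

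\noindent\textbf{R1:} When the line is free and some AVB class is eligible, the arbiter picks an eligible class, which sends one packet. When none is eligible, a waiting BE packet starts if its gate is open.\\
\textbf{R2:} While class $i$ transmits, $V_i$ has slope $S_i$.\\
\textbf{R3:} While class $i$ does not transmit and its gate is open, $V_i$ has slope $I_i$ if the class has backlog or if $V_i<0$.\\
\textbf{R4:} At all other times, $V_i$ is constant.\\
\textbf{R5:} A positive credit is reset to zero when the backlog of its class vanishes.

A \emph{run} is the evolution of the port for given arrivals and gate events, finitely many in any bounded interval. A run is \emph{aligned} if an AVB gate that is closed when a packet starts stays closed until that packet ends. Under exclusive gating, where all AVB and BE gates move together, runs are aligned. They are also aligned if every opening is preceded by a guard band for all classes, or if the port defers each opening to the end of the current packet. Some such condition is needed: a class whose gate is open only strictly inside BE packets gains credit and can never transmit.

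An \emph{arbiter} is a deterministic rule that may use the parameters and the whole past and present of the run, but not future arrivals or gate events. It is \emph{length-blind} if it learns the length of a packet only by transmitting it. The standard arbiter, \emph{strict priority}, picks the eligible class of smallest index and is length-blind. An arbiter \emph{guarantees} $H\in\mathbb R^p$ if $V_i(t)\le H_i$ for all $i$ and $t$ in every aligned run.

For strict priority and exclusive gating, the E-bounds \cite[Theorem 1]{msl} are
\begin{equation}\label{eq:E}
V_i^{\max,\mathrm E}=\frac{I_i}{c\,(c-\sum_{j<i}I_j)}\Big(c\bar L_i-\sum_{j<i}S_jL_j\Big),
\end{equation}
where $\bar L_i=\max(L_{BE},L_{i+1},\dots,L_p)$. They never exceed the H-bounds, and they are tight for $i=1,2$. For $p=2$, the J-bound of class 2 is
\begin{equation}\label{eq:J}
V_2^{\max,\mathrm J}=\frac{I_2}{c}\Big(L_{BE}+L_1+\max(L_2,L_{BE})\frac{I_1}{-S_1}\Big).
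\end{equation}
We use these bounds only for comparison. The next result shows that they do not extend to independent gates. The \emph{gate state} is the set of AVB classes whose gate is open.

\begin{proposition}\label{prop:sp}
Let $\mathcal F$ be a family of gate states. Under strict priority, the credits are uniformly bounded over the aligned runs with states in $\mathcal F$ if and only if the following holds: whenever two classes $j<i$ occur together in some state of $\mathcal F$, every state of $\mathcal F$ that contains $j$ also contains $i$.
\end{proposition}

\begin{proof}
Suppose that $A,A'\in\mathcal F$ and $j<i$ satisfy $i,j\in A$, $j\in A'$ and $i\notin A'$. Let only $i$ and $j$ have traffic, let both be permanently backlogged, and give the packets of $j$ length $L_j$. Alternate state $A$, for a time $L_j/c$, with state $A'$, for a time $L_j/I_j-L_j/c$. Each period starts with $V_j=0$. Class $j$ transmits throughout state $A$ and regains zero credit at the end of state $A'$. The run is aligned, class $i$ never transmits, and $V_i$ grows by $I_iL_j/c$ per period.

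Conversely, assume the condition. Fix $i$ and assume, by induction, that $V_j\le H_j$ for all $j<i$. Let $J$ be the set of classes $j<i$ that occur together with $i$ in some state. Take $t$ with $V_i(t)>0$, and let $s$ be the last time before $t$ at which $V_i=0$. Let $T$ be the time within $[s,t]$ during which gate $i$ is open, and let $T_k$ be the part of that time during which class $k$ transmits.

In $(s,t]$, class $i$ is eligible whenever its gate is open, so the line is then busy. Consider a packet that starts after $s$ and overlaps a window of $i$. By alignment, it starts while $i$ is eligible, so its class is in $J\cup\{i\}$. Hence $cT\le L_{\max}+c\sum_{k\in J\cup\{i\}}T_k$.

For $k\in J\cup\{i\}$, gate $k$ is closed whenever gate $i$ is, so $V_k(t)-V_k(s)\le I_kT-cT_k$. The sum of these variations is at most $L_{\max}$. Since $V_j(t)\ge -L_j$ by R1 and R2, we get $V_i(t)\le L_{\max}+\sum_{j\in J}(H_j+L_j)$.
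\end{proof}

\section{Bounds on the Credit of an AVB Class with Independent Gates}
\label{sec:bound}

\subsection{Upper Bound}

A \emph{share vector} is a vector $r$ with $r_i\ge I_i$ for all $i$ and $\sum_i r_i=c$. The \emph{balance arbiter} with shares $r$ keeps a number $y_{ij}=-y_{ji}$, initially zero, for each pair of distinct AVB classes. We say that $j$ \emph{owes} $i$ if $y_{ij}>0$.

\noindent\textbf{A1:} Pick an eligible class that owes no other eligible class. Break ties by index.\\
\textbf{A2:} When a packet of class $j$ and length $\ell$ ends, set
\[
y_{ij}\leftarrow\min\Big(y_{ij}+\frac{r_i\ell}{c},\ \frac{r_iL_j}{c}\Big),\qquad y_{ji}\leftarrow -y_{ij},
\]
for every $i\ne j$, whatever the state of its gate and queue.\\
\textbf{A3:} Then, as long as the relation ``owes'' has a cycle, reduce all debts on the cycle by the smallest of them.

Each reduction in A3 removes a debt and creates none, so there are at most $p(p-1)/2$ reductions. Afterwards the relation is acyclic, so the choice in A1 always exists. This arbiter is length-blind.

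\begin{theorem}[Credit Bounds with Independent Gates]\label{thm:upper}
For every share vector $r$, in every aligned run of the balance arbiter, $V_i(t)\le V_i^{\max}(r)$ for all $i$ and $t$, where
\begin{equation}\label{eq:upper}
V_i^{\max}(r)=\frac{I_i}{c}\Big(L_{BE}+\Lambda_i+L_i\,\frac{c-r_i}{r_i}\Big).
\end{equation}
\end{theorem}

We prove a slightly more general statement, which we use again in Section~\ref{sec:window}.

\begin{lemma}\label{lem:main}
Consider any run of the balance arbiter. Let $X_i$ be a piecewise linear function with $X_i(0)=0$ and no upward jumps, such that:
\begin{enumerate}
\item[(a)] its slope is always at most $r_i$, and is at most $r_i-c$ while class $i$ transmits;
\item[(b)] $X_i(t)\le 0$ whenever $V_i(t)\le 0$;
\item[(c)] it does not increase while gate $i$ is closed, nor during a packet that started while gate $i$ was closed.
\end{enumerate}
Then $X_i(t)\le r_iV_i^{\max}(r)/I_i$ for all $t$.
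\end{lemma}

\begin{proof}
Rules A2 and A3 preserve $-r_jL_i/c\le y_{ij}\le r_iL_j/c$. Define
\begin{equation}\label{eq:U}
U_i=\frac{r_iL_{BE}}{c}+\sum_{j\ne i}\Big(y_{ij}+\frac{r_jL_i}{c}\Big).
\end{equation}
Every term of the sum is nonnegative, and $\sum_{j\ne i}r_j=c-r_i$. Therefore
\begin{gather}
\frac{r_iL_{BE}}{c}\le U_i\le \frac{r_i}{I_i}V_i^{\max}(r),\label{eq:range}\\
y_{ij}=\frac{r_iL_j}{c}\ \Longrightarrow\ U_i\ge\frac{r_iL_j}{c}.\label{eq:cap}
\end{gather}
Rule A3 leaves $U_i$ unchanged, because a class on the cycle loses equal amounts of claim and of debt.

We show by induction that $X_i\le U_i$ whenever the line is free. This holds at time $0$. By R5, a class with positive credit has backlog. Together with (b), this gives:
\begin{equation}\label{eq:alt}
i\text{ not eligible}\ \Longrightarrow\ \text{gate $i$ is closed or }X_i\le 0.
\end{equation}
There are four kinds of periods to consider. For an AVB packet, let $U_i$ and $U_i'$ be the values of \eqref{eq:U} before the packet and after the update that follows it.

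\begin{itemize}
\item \emph{The line is idle.} Class $i$ is not eligible. By \eqref{eq:alt} and (c), $X_i$ does not increase while it is positive. Since $U_i\ge0$, the inequality persists.

\item \emph{A BE packet is sent.} Class $i$ is not eligible at its start. By \eqref{eq:alt}, either $X_i$ does not increase during the packet, or it starts from a nonpositive value and stays at most $r_iL_{BE}/c\le U_i$.

\item \emph{Class $i$ sends a packet of length $\ell$.} By (a), $X_i$ falls by at least $(c-r_i)\ell/c$. By A2, $U_i-U_i'\le\sum_{j\ne i}r_j\ell/c$, which is the same amount.

\item \emph{A class $j\ne i$ sends a packet of length $\ell$.} Here $U_i'\ge U_i$. If $y_{ij}+r_i\ell/c\le r_iL_j/c$, then $U_i'=U_i+r_i\ell/c$, and (a) gives $X_i\le U_i'$ throughout the packet. Otherwise $y_{ij}>0$, since $\ell\le L_j$. Then $j$ owed $i$ when it was picked, so $i$ was not eligible, by A1. By \eqref{eq:alt}, either $X_i$ does not increase during the packet, or it stays at most $r_iL_j/c$. The update sets $y_{ij}=r_iL_j/c$, so \eqref{eq:cap} gives $r_iL_j/c\le U_i'$. In both cases $X_i\le U_i'$ throughout the packet.
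\end{itemize}
This completes the induction. It also shows that, within each period, $X_i$ is at most the larger of the values of \eqref{eq:U} at the two ends. The lemma follows from \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $X_i=r_iV_i/I_i$. Its slope is at most $r_i$, and it equals $r_i-c\,r_i/I_i\le r_i-c$ while class $i$ transmits. This is (a), and (b) is immediate. Condition (c) follows from R2, R4 and alignment.
\end{proof}

The ratio $V_i^{\max}(r)/I_i$ has the same form as the latency of self-clocked fair queueing in a port without gates \cite{lr}.

\subsection{Lower Bound for Every Arbiter}

Replacing the sum of the last two terms in \eqref{eq:upper} by their maximum gives a necessary condition.

\begin{theorem}[Optimality within a Factor of Two]\label{thm:lower}
If some arbiter guarantees $H\in\mathbb R^p$, then there is a share vector $r$ such that, for every $i$,
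\begin{equation}\label{eq:lower}
H_i\ge\frac{I_i}{c}\Big(L_{BE}+\max\Big\{\Lambda_i,\ L_i\,\frac{c-r_i}{r_i}\Big\}\Big).
\end{equation}
In particular, $V_i^{\max}(r)<2H_i$ for every $i$. This holds even if the guarantee is required only when all queues are permanently backlogged with packets of maximum length.
\end{theorem}

All our lower bounds use the following construction. Fix an arbiter that guarantees $H$, and fix $b\in(0,L_{BE})$. Define
\[
z_i=\frac{cV_i}{I_i}-b,\qquad h_i=\frac{cH_i}{I_i}-b,\qquad \gamma_i=\frac{-S_i}{I_i}.
\]
We call $z_i$ the \emph{level} of class $i$. All AVB and BE queues are kept backlogged, so no credit is ever reset. We use two operations, between which the line is free and all gates are closed.

A \emph{refill} raises a negative level $z_i$ to zero and leaves the other levels unchanged. Open gate $i$ alone, and let class $i$ send packets of length $L_i$ until the line is free and $V_i<0$. The line is then idle and $V_i$ rises. At an instant when $-I_i(L_{BE}-b)/c\le V_i<0$, open the BE gate for one packet of length $L_{BE}$. The level $z_i$ reaches zero no later than the end of this packet, and we close gate $i$ at that moment. The run begins with a refill of every class.

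A \emph{move} opens the gates of a nonempty set $A$ of AVB classes. All of them are eligible, since their levels are nonnegative. The arbiter picks some $j\in A$, which sends a packet of length $\ell$. When the packet ends, we close the gates and refill $j$ if its level is negative. The effect of the move is
\begin{equation}\label{eq:move}
z_j\leftarrow[z_j-\gamma_j\ell]^+,\qquad z_k\leftarrow z_k+\ell\quad(k\in A\setminus\{j\}),
\end{equation}
where $[x]^+=\max(x,0)$. Levels outside $A$ do not change. For a general arbiter we always take $\ell=L_j$. For a length-blind arbiter we may choose $\ell\in(0,L_j]$ after seeing $j$.

A \emph{play} is a finite sequence of moves. We may choose each move according to the earlier decisions of the arbiter. Indeed, the arbiter is deterministic and does not look ahead, so it makes the same decisions if the resulting gate events and packets are fixed in advance. Every play gives an aligned run. Hence $0\le z_i\le h_i$ after every play.

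Let $i\notin K$. We say that the set $K$ \emph{lifts $i$ to $x$} if every play has a finite continuation that uses only sets $A\subseteq K\cup\{i\}$ and ends with $z_i\ge x$.

\begin{lemma}\label{lem:lift}
If $K$ lifts $i$ to $x$ and $k\notin K\cup\{i\}$, then $K\cup\{k\}$ lifts $i$ to $x+L_k$.
\end{lemma}

\begin{proof}
Use $K$ to reach $z_i\ge x$; this does not change $z_k$. Then make the move $A=\{i,k\}$ with a packet of maximum length. If the arbiter picks $k$, then $z_i\ge x+L_k$. If it picks $i$, then $z_k$ grows by $L_i$, and we start again. Since $0\le z_k\le h_k$, the second case occurs at most $h_k/L_i$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The empty set lifts $i$ to $0$. Adding the other classes one at a time, Lemma~\ref{lem:lift} gives
\begin{equation}\label{eq:n1}
h_i\ge\Lambda_i.
\end{equation}

Next, consider a play in which every move opens all AVB gates and every packet has maximum length. Let $B_i$ be the number of bits that class $i$ sends in these moves, refills excluded, and let $B=\sum_iB_i$. Each of its $B_i/L_i$ packets lowers $z_i$ by at most $\min(\gamma_iL_i,h_i)$. The other packets raise $z_i$ by $B-B_i$ in total. Thus $h_i\ge B-B_i/w_i$, where
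\[
\frac1{w_i}=1+\min\Big(\gamma_i,\frac{h_i}{L_i}\Big).
\]
Summing $B_i\ge w_i(B-h_i)$ over $i$ and letting $B\to\infty$, we obtain
\begin{equation}\label{eq:n2}
\sum_i w_i\le1.
\end{equation}

By continuity, \eqref{eq:n1} and \eqref{eq:n2} also hold for $b=L_{BE}$, and we now use this value. By \eqref{eq:n2}, we can choose $r_i\ge cw_i$ with $\sum_ir_i=c$. This is a share vector, since $cw_i\ge c/(1+\gamma_i)=I_i$. Moreover,
\[
L_i\,\frac{c-r_i}{r_i}\le L_i\Big(\frac1{w_i}-1\Big)\le h_i.
\]
Together with \eqref{eq:n1}, this is \eqref{eq:lower}. Comparing with \eqref{eq:upper} gives $V_i^{\max}(r)\le 2H_i-I_iL_{BE}/c$.
\end{proof}

The gate lists built in Lemma~\ref{lem:lift} can be long. Theorem~\ref{thm:lower} concerns bounds that hold for every list, and a particular list may admit smaller ones.

\subsection{Tightness}

For length-blind arbiters, we close the gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} in two cases. The first is full reservation, where the only share vector is $I=(I_1,\dots,I_p)$.

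\begin{proposition}\label{prop:pareto}
Let $\sum_iI_i=c$. If a length-blind arbiter guarantees $H$ and $H_j\le V_j^{\max}(I)$ for all $j$, then $H_j=V_j^{\max}(I)$ for all $j$.
\end{proposition}

\begin{proof}
Suppose that $H_i=V_i^{\max}(I)-I_i\delta/c$ for some $i$ and some $\delta>0$. Let $\lambda=\min(L_i,\delta/(2\gamma_i))$. Choose $0<\varepsilon<\min(L_{BE},\lambda/3,\delta/6)$ and set $b=L_{BE}-\varepsilon$. Then
\begin{equation}\label{eq:h}
\begin{aligned}
h_j&\le\gamma_jL_j+\Lambda_j+\varepsilon\quad\text{for all }j,\\
h_i&=\gamma_iL_i+\Lambda_i+\varepsilon-\delta.
\end{aligned}
\end{equation}
In this proof, every move opens all AVB gates.

We first force all levels to be high at the same time. Let $\Phi=\sum_jI_jz_j$. Full reservation gives $\sum_{k\ne j}I_k=\gamma_jI_j$. By \eqref{eq:move}, a packet of class $j$ and length $\ell$ therefore changes $\Phi$ by $I_j[\gamma_j\ell-z_j]^+\ge0$. Let $M<\infty$ be the supremum of $\Phi$ over all plays, and take a play that ends with $\Phi>M-\varepsilon\min_jI_j$. In any continuation, the arbiter picks a class $j$ only if $z_j>\gamma_jL_j-\varepsilon$. Otherwise, choosing $\ell=L_j$ would give $\Phi>M$.

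Continue with packets of a fixed length $\eta>0$ such that $\eta\le L_j$ and $\gamma_j\eta\le\varepsilon$ for all $j$. Every class is eventually picked, because its level is bounded. From then on, its level stays above $\gamma_jL_j-2\varepsilon$. We thus reach a state in which
\begin{equation}\label{eq:high}
z_j\ge\gamma_jL_j-2\varepsilon\quad\text{for all }j.
\end{equation}

From this state on, give the first packet of class $i$ length $\lambda$, and give all other packets maximum length. Mark the second packet of class $i$ and the first packet of every other class; packets sent in refills are not counted. All marked packets are eventually sent, again because the levels are bounded. Let $m$ be the class of the last one, and consider the state just before it is sent. If $m\ne i$, then \eqref{eq:high} gives
\[
z_m\ge\gamma_mL_m-2\varepsilon+\Lambda_m+\lambda,
\]
and \eqref{eq:h} gives $\lambda\le3\varepsilon$. If $m=i$, then
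\[
z_i\ge\gamma_iL_i-2\varepsilon+\Lambda_i-\gamma_i\lambda,
\]
and \eqref{eq:h} gives $\delta\le3\varepsilon+\delta/2$. Both contradict the choice of $\varepsilon$.
\end{proof}

For example, take $p$ classes with $I_i=c/p$ and $L_i=L$. The smallest common credit bound that a length-blind arbiter can guarantee is exactly
\[
\frac{L_{BE}+2(p-1)L}{p}.
\]
This stays bounded as $p$ grows, whereas formula \eqref{eq:E} gives $L_{BE}+(p-1)^2L/p$ for the last class.

The second case is that of two classes, at any load.

\begin{proposition}\label{prop:two}
If a length-blind arbiter guarantees $H$, then for every $i$,
\begin{equation}\label{eq:two}
H_i\ge\frac{I_i}{c}\Big(L_{BE}+\Lambda_i+L_i\max_{k\ne i}\frac{I_k}{-S_k}\Big).
\end{equation}
For $p=2$, there is a length-blind arbiter that guarantees the right-hand side of \eqref{eq:two} for both classes simultaneously.
\end{proposition}

\begin{proof}
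\emph{Lower bound.} Fix $k\ne i$ and $0<a<L_i/\gamma_k$. We claim that $\{k\}$ lifts $i$ to $a+L_k$. Repeat the move $A=\{i,k\}$ with the following lengths.
\begin{itemize}
\item If $i$ is picked, take $\ell=L_i$.
\item If $k$ is picked and $z_i<a$, take $\ell=\min(L_k,a-z_i)$.
\item If $k$ is picked and $z_i\ge a$, take $\ell=L_k$ and stop.
\end{itemize}
Suppose that we never stop. Class $k$ is then picked at most $\lceil a/L_k\rceil$ times in a row, so $i$ is picked infinitely often. While $z_i>a$, only $i$ is picked, so $z_i\le a$ holds from some move on. After that move, each packet of $i$ lowers $z_i$ by at most $a$. Hence, while $i$ is picked $n$ more times, the moves that pick $k$ carry at most $(n+1)a$ bits. The level $z_k$ grows by at least $nL_i-\gamma_k(n+1)a$, which tends to infinity. This contradiction proves the claim.

Adding the remaining classes with Lemma~\ref{lem:lift} gives $h_i\ge a+\Lambda_i$. Letting $a\to L_i/\gamma_k$ and $b\to L_{BE}$ yields \eqref{eq:two}.

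\emph{An optimal arbiter for $p=2$.} Let $a_1=L_1/\gamma_2$ and $a_2=L_2/\gamma_1$. Note that $\gamma_1\gamma_2\ge1$, because $I_1+I_2\le c$. The arbiter stores a \emph{favored} class, initially class 1, and a number $\theta\in[0,1]$, initially $0$. It picks the favored class whenever that class is eligible. When $i$ is favored and $j$ is the other class, define
\[
u_i=a_i+\theta L_j,\qquad u_j=(1-\theta)a_j.
\]
At $\theta=0$ these values do not depend on which class is favored. The state changes as AVB bits are sent.
\begin{itemize}
\item While the favored class $i$ transmits, $\theta$ falls by $1/a_j$ per bit. Thus $u_i$ falls by $L_j/a_j=\gamma_i$ per bit, and $u_j$ rises by $1$ per bit. If the transmission continues at $\theta=0$, the other class becomes favored.
\item While the other class $j$ transmits, $\theta$ rises by $1/L_j$ per bit, and is held at $1$ if it gets there. Until then, $u_j$ falls by $1/\gamma_i\le\gamma_j$ per bit, and $u_i$ rises by $1$ per bit.
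\end{itemize}

We show that $cV_k/I_k\le L_{BE}+u_k$ for $k=1,2$ whenever the line is free. Idle periods and BE packets are handled as in Lemma~\ref{lem:main}, since $u_k\ge0$. Now consider a packet of a class $m$, and let $k$ be the other class. The quantity $cV_m/I_m$ falls by $\gamma_m$ per bit, at least as fast as $u_m$. The quantity $cV_k/I_k$ rises by at most $1$ per bit, hence no faster than $u_k$, unless $\theta$ is held at $1$ during part of the packet.

The packet has at most $L_m$ bits, so this exception requires that $k$ was already favored when the packet started. Then $k$ was not eligible at that time. Either its gate stays closed, so that $V_k$ is constant while $u_k$ does not fall, or $V_k\le0$ at the start, so that $cV_k/I_k\le L_m\le u_k$ at the end. This completes the induction.

Finally, each credit is monotone during a packet, and $u_k\le a_k+\Lambda_k$ at all times. This gives the right-hand side of \eqref{eq:two}.
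\end{proof}

For two classes there is thus no trade-off: no length-blind arbiter can improve the bound of one class by accepting a larger finite bound for the other. If $L_2\ge L_{BE}$, the optimal bound of class 2 equals the J-bound \eqref{eq:J}. For $L_2>L_{BE}$, that bound is not tight under strict priority and exclusive gating \cite[Proposition 2]{msl}, yet it is exact for the present problem. For $p\ge3$, we do not determine the whole set of vectors that can be guaranteed; Theorems~\ref{thm:upper} and~\ref{thm:lower} describe it within a factor of two.

\subsection{Gates that Open During a Packet}
\label{sec:window}

We now drop alignment. The arbiter and the rules R1--R5 are unchanged.

\begin{proposition}\label{prop:window}
Let $W>L_{\max}/c$ and $q=1-L_{\max}/(cW)$. Consider all runs, aligned or not, in which every window of every AVB gate lasts at least $W$.
\begin{enumerate}
\item If $\sum_iI_i\le c-L_{\max}/W$, there is a share vector with $r_i\ge I_i/q$ for all $i$. With these shares, the balance arbiter satisfies
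\[
V_i(t)\le \frac{V_i^{\max}(r)}{q}+\frac{I_iL_{\max}}{c}.
\]
\item If $\sum_iI_i>c-L_{BE}/W$, no arbiter keeps all credits bounded.
\end{enumerate}
The load threshold is therefore exact when $L_{BE}=L_{\max}$.
\end{proposition}

\begin{proof}
1) The shares exist because $\sum_iI_i\le qc$. Let $\tau=L_{\max}/c$, and define a function $g_i$ as follows. From each opening of gate $i$, it rises from $0$ with slope $q$ for a time $\tau$. It then falls with slope $-(1-q)$ and returns to $0$ exactly $W$ after the opening. It is zero elsewhere. Thus $0\le g_i\le q\tau$.

We apply Lemma~\ref{lem:main} to $X_i=r_i(qV_i/I_i-g_i)$. The slope of $X_i$ is at most $r_i(q+1-q)=r_i$. While class $i$ transmits, it is at most $r_i-c\,qr_i/I_i\le r_i-c$. This is (a), and (b) follows from $g_i\ge0$. The function $X_i$ does not increase while gate $i$ is closed, nor during the first $\tau$ time units of a window. A packet that starts while gate $i$ is closed lasts at most $\tau$, so it lies within such periods. This is (c). The lemma gives $qV_i\le V_i^{\max}(r)+I_iq\tau$.

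2) Keep all queues backlogged, and give AVB packets length at most $c\varepsilon$, for a small $\varepsilon>0$. Repeat the following cycle. With all AVB gates closed, start one BE packet of length $L_{BE}$. After a time $\varepsilon$, open all AVB gates for a time $W$. Then keep all gates closed until the line is free. In one cycle, the AVB classes send at most $cW-L_{BE}+2c\varepsilon$ bits. Their total credit therefore grows by at least $W\sum_iI_i-cW+L_{BE}-2c\varepsilon$, which is positive for small $\varepsilon$.
\end{proof}

\section{Numerical Evaluation}
\label{sec:eval}

We use the parameters of the example in \cite{msl}. The line rate is $c=100$~Mbps, and the three AVB classes have idle slopes of $50$, $15$ and $10$~Mbps. The maximum packet lengths are $L_1=1.6$, $L_2=12$, $L_3=4$ and $L_{BE}=8$~Kb. Table~\ref{tab} shows the credit bounds.

\begin{table}[t]
\centering
\caption{Credit bounds in Kb, with shares $r$ in Mbps. The first row assumes exclusive gating and strict priority. The other rows are for independent gates and aligned runs.}
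\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $i=1$ & $i=2$ & $i=3$\\ \hline
E-bound \eqref{eq:E} & 6 & 2.64 & 5.43\\ \hline
Upper bound \eqref{eq:upper}, $r=(50,30,20)$ & 12.8 & 6.24 & 3.76\\
Upper bound \eqref{eq:upper}, $r=(50,40,10)$ & 12.8 & 4.74 & 5.76\\ \hline
Lower bound \eqref{eq:two}, length-blind arbiters & 12.14 & 3.84 & 2.56\\
Lower bound \eqref{eq:n1}, all arbiters & 12 & 2.04 & 2.16\\ \hline
\end{tabular}
\end{table}

With independent gates and strict priority, classes 2 and 3 have no finite credit bound, as the proof of Proposition~\ref{prop:sp} shows. Any arbiter that bounds all three credits must allow class 1 at least $12$~Kb, which is twice its E-bound. The balance arbiter comes within $7\%$ of this limit. The shares decide which of the other two classes benefits from the $25$~Mbps that are not reserved. If gates may open during a packet, Proposition~\ref{prop:window} gives finite bounds as soon as every window lasts at least $480~\mu$s.

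Credit bounds yield service curves by the usual argument \cite{daigmorte,zhao}, which we recall for aligned runs. We return to the real time axis. Let $G_i(t)$ be the least amount of time, in any interval of length $t$, during which gate $i$ is open and the credits are not frozen by CDT or its overhead. Given $t$, let $s$ be the supremum of the instants up to $t$ at which class $i$ has no backlog and zero credit. There is no reset in $(s,t]$. By R2 and R3, class $i$ sends at least $I_iG_i(t-s)-V_i(t)$ bits in this interval. The balance arbiter therefore offers class $i$ the service curve
\[
\beta_i(t)=I_i\Big[G_i(t)-\frac{V_i^{\max}(r)}{I_i}\Big]^+.
\]
For $r=(50,30,20)$~Mbps, the latency terms $V_i^{\max}(r)/I_i$ are $256$, $416$ and $376~\mu$s. The curve $\beta_i$ does not depend on the windows of the other AVB classes or of BE. As long as runs remain aligned, these windows can be changed without repeating the analysis of class $i$.

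\begin{thebibliography}{99}

\bibitem{ieee} \emph{IEEE Standard for Local and Metropolitan Area Networks: Bridges and Bridged Networks}, IEEE Std 802.1Q-2018.

\bibitem{nc} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}. Springer, 2001.

\bibitem{azua} J. A. R. De Azua and M. Boyer, ``Complete modelling of AVB in network calculus framework,'' in \emph{Proc. RTNS}, 2014, pp. 55--64.

\bibitem{daigmorte} H. Daigmorte, M. Boyer, and L. Zhao, ``Modelling in network calculus a TSN architecture mixing time-triggered, credit based shaper and best-effort queues,'' hal-01814211, 2018.

\bibitem{msl} E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, ``Improved credit bounds for the credit-based shaper in time-sensitive networking,'' arXiv:1901.04957, 2019.

\bibitem{zhao} L. Zhao, P. Pop, Z. Zheng, H. Daigmorte, and M. Boyer, ``Latency analysis of multiple classes of AVB traffic in TSN with standard credit behavior using network calculus,'' arXiv:2005.08256, 2020.

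\bibitem{cao} J. Cao, P. J. L. Cuijpers, R. J. Bril, and J. J. Lukkien, ``Independent yet tight WCRT analysis for individual priority classes in Ethernet AVB,'' in \emph{Proc. RTNS}, 2016, pp. 55--64.

\bibitem{qbv} L. Zhao, P. Pop, and S. S. Craciunas, ``Worst-case latency analysis for IEEE 802.1Qbv time sensitive networks using network calculus,'' \emph{IEEE Access}, vol. 6, 2018.

\bibitem{fagin} R. Fagin and J. H. Williams, ``A fair carpool scheduling algorithm,'' \emph{IBM J. Res. Develop.}, vol. 27, no. 2, 1983.

\bibitem{copper} D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser, and C. W. Wu, ``The optimality of the online greedy algorithm in carpool and chairman assignment problems,'' \emph{ACM Trans. Algorithms}, vol. 7, no. 3, 2011.

\bibitem{bansal} N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram, ``The cube-root phenomenon in online carpooling,'' arXiv:2609.21348, 2026.

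\bibitem{ajtai} M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts, ``Fairness in scheduling,'' \emph{J. Algorithms}, vol. 29, no. 2, pp. 306--357, 1998.

\bibitem{dally} W. J. Dally and B. Towles, \emph{Principles and Practices of Interconnection Networks}. Morgan Kaufmann, 2004.

\bibitem{lr} D. Stiliadis and A. Varma, ``Latency-rate servers: A general model for analysis of traffic scheduling algorithms,'' \emph{IEEE/ACM Trans. Netw.}, vol. 6, no. 5, 1998.

\end{thebibliography}

\end{document}
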